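# Optimality of Graph Search for Secure State Estimation: A Counterexample and Short Proofs for Two Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure state estimation seeks the state of a linear system when some of its sensors are under attack. Luo, Pajic and Zavlanos proposed a graph search for this problem and stated that it is optimal, that is, that it flags exactly the attacked sensors. Their hypotheses are that the system is $2\bar s$-sparse observable, that $s<\bar s$ sensors are attacked, and that every attack exceeds a threshold set by the noise. We show that this statement is false for the algorithm as printed. On a double integrator with nine sensors, two of them attacked, the search also flags an attack-free sensor. We then give short proofs that either of two one-line corrections makes the search optimal under the same hypotheses, with $s=\bar s$ also allowed. The first re-tests each flagged sensor, and its proof does not use the order of the search. The second changes only the node from which the search restarts. Under these hypotheses, the uncorrected algorithm always returns a feasible assignment, and it is guaranteed to be optimal exactly when $s\in\{0,1,\bar s\}$.

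*Key words:* sensor attacks; state estimation; sparse observability; graph search.

## 1 Introduction

A cyber-physical system acts on what its sensors report, so an adversary who controls a few sensors can steer it through false readings. Redundancy offers a defense. In a noiseless linear system, the state can be recovered despite arbitrary attacks on $\bar s$ sensors exactly when observability survives the removal of any $2\bar s$ sensors (Fawzi et al. 2014, Shoukry & Tabuada 2016). Deciding which sensors to trust is a combinatorial problem, and it is NP-hard in general (Mao et al. 2021).

This paper concerns the graph search that Luo et al. (2021) designed for this problem. It labels the sensors one at a time, prefers labelings with few attacked sensors, and sets some labelings aside in a repository for later restarts. Their main result is that the search is *complete* (it returns a feasible labeling) and *optimal* (that labeling is the true one). They assume $2\bar s$-sparse observability, $s<\bar s$ attacked sensors, and attacks above a noise threshold. Their argument for optimality follows two competing paths across restarts, in four cases.

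The optimality statement cannot be proved as it stands, because it is false (Example 3). We prove the following instead, under the same hypotheses and with $s=\bar s$ also allowed.

- The algorithm is complete as printed (Theorem 4).
- It becomes optimal if each flagged sensor is re-tested once at the end (Theorem 5). It also becomes optimal if restarts are chosen in dictionary order (Theorem 7).
- Without correction, it is optimal for $s\in\{0,1,\bar s\}$ and can fail for every other value of $s$ (Theorem 8).

The shortest route to optimality consists of Proposition 2 and Theorems 4 and 5. It uses one projection estimate and one loop invariant, and it never compares two search paths.

The closest earlier analysis, besides that of Luo et al., is due to Shoukry et al. (2017). The attack threshold and the residual estimate in Proposition 2 are theirs, and we include a proof to keep the paper self-contained. They obtain a minimal attack support by calling a feasibility solver repeatedly with different bounds on the number of attacks. Our final re-test is an instance of the *grow* procedure for maximal satisfiable subsets (Bailey & Stuckey 2005, Marques-Silva et al. 2013). The invariant behind completeness is the standard one for best-first search (Hart et al. 1968). We know of no earlier correction or alternative proof of the theorem of Luo et al. Our statements concern the pseudocode in the arXiv text of their paper, not any implementation.

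Section 2 sets up the problem. Section 3 describes the search and gives the counterexample. Section 4 contains the main results, and Section 5 concludes.

## 2 Problem Formulation

### 2.1 Linear Dynamical Systems under Attack

After the effect of known inputs is subtracted, the system is

$$x(t+1)=Ax(t)+v(t),\qquad y(t)=Cx(t)+e(t)+w(t),$$

with state $x(t)\in\mathbb R^n$, output $y(t)\in\mathbb R^p$, attack $e(t)$, and noises $v(t)$, $w(t)$. Stacking $T$ consecutive readings of sensor $i$ gives

$$Y_i=\mathcal O_i x_0+e_i+w_i,\qquad \|w_i\|\le \bar w_i. \tag{1}$$

Here $x_0$ is the state at the start of the window, $\mathcal O_i$ has rows $C_i,C_iA,\dots,C_iA^{T-1}$, and $w_i$ collects the effect of both noises. All norms are Euclidean.

For $\mathcal I\subseteq\{1,\dots,p\}$, the subscript $\mathcal I$ denotes stacking over $i\in\mathcal I$. We put $\bar w_{\mathcal I}^2=\sum_{i\in\mathcal I}\bar w_i^2$ and $\bar w^2=\sum_{i=1}^p\bar w_i^2$. The set of attacked sensors is $K=\{i: e_i\ne0\}$, its size is $s$, and its indicator vector $\mathbf b_0\in\{0,1\}^p$ is the *true assignment*. For a known integer $\bar s$, we assume:

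**(A1)** The system is $2\bar s$-sparse observable over the window: $\mathcal O_{\mathcal I}$ has rank $n$ whenever $|\mathcal I|\ge p-2\bar s$.

**(A2)** $s\le\bar s$.

### 2.2 Secure State Estimation

Fix a tolerance $\epsilon\ge0$. Call a set $\mathcal I$ of sensors *consistent* if

$$\min_{x\in\mathbb R^n}\|Y_{\mathcal I}-\mathcal O_{\mathcal I}x\|\le\bar w_{\mathcal I}+\sqrt\epsilon. \tag{2}$$

The empty set is consistent. We write partial and full assignments as binary words. A word $u$ *flags* the sensors at which it has a 1 and *trusts* those at which it has a 0. Its length is $|u|$, its set of trusted sensors is $\mathcal I(u)$, and its *cost* $c(u)$ is its number of ones. It is *admissible* if $\mathcal I(u)$ is consistent and $c(u)\le\bar s$. An admissible word of length $p$ is *feasible*.

**Problem 1.** *Find a feasible word $\mathbf b$ of least cost, and estimate the state by least squares from the sensors in $\mathcal I(\mathbf b)$.*

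An attack can be identified only if the noise cannot hide it. Following Shoukry et al. (2017), define

$$\Delta_s=\max_{\substack{\Gamma\subseteq\mathcal I\subseteq\{1,\dots,p\}\\ |\Gamma|\le\bar s,\ |\mathcal I|\ge p-\bar s}}\ \max_{\|z\|=1}\frac{\|\mathcal O_\Gamma z\|^2}{\|\mathcal O_{\mathcal I}z\|^2}. \tag{3}$$

The inner maximum is the largest eigenvalue of $(\mathcal O_\Gamma^\top\mathcal O_\Gamma)(\mathcal O_{\mathcal I}^\top\mathcal O_{\mathcal I})^{-1}$, so this is the constant used by Luo et al. By (A1) we have $\mathcal O_{\mathcal I\setminus\Gamma}z\neq0$, and hence $\Delta_s<1$. Our last assumption is:

**(A3)** Every $i\in K$ satisfies $\displaystyle\|e_i\|>\frac{2\bar w+\sqrt\epsilon}{\sqrt{1-\Delta_s}}$.

The hypotheses of Luo et al. are (A1)–(A3), with $s<\bar s$ and with $\epsilon$ set to the accuracy $\epsilon^*$ of the least-squares solver.

**Proposition 2.** *Assume (A1)–(A3).*

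*(a) Every set disjoint from $K$ is consistent.*

*(b) Every consistent set of at least $p-\bar s$ sensors is disjoint from $K$.*

**Proof.** For (a), take $x=x_0$ in (2).

For (b), let $|\mathcal I|\ge p-\bar s$ and suppose that $\Gamma=\mathcal I\cap K$ is nonempty. Let $q=\mathcal O_{\mathcal I}z$ be the orthogonal projection of $e_{\mathcal I}$ onto the range of $\mathcal O_{\mathcal I}$. Since $e_{\mathcal I}$ vanishes outside $\Gamma$, the Cauchy–Schwarz inequality and (3) give

$$\|q\|^2=\langle e_{\mathcal I},q\rangle=\langle e_\Gamma,\mathcal O_\Gamma z\rangle\le\sqrt{\Delta_s}\,\|e_{\mathcal I}\|\,\|q\|.$$

Thus $\|e_{\mathcal I}-q\|^2=\|e_{\mathcal I}\|^2-\|q\|^2\ge(1-\Delta_s)\|e_{\mathcal I}\|^2$. By (1) and (A3), every $x$ satisfies

$$\|Y_{\mathcal I}-\mathcal O_{\mathcal I}x\|\ge\|e_{\mathcal I}-q\|-\|w_{\mathcal I}\|>(2\bar w+\sqrt\epsilon)-\bar w\ge\bar w_{\mathcal I}+\sqrt\epsilon .$$

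So $\mathcal I$ is inconsistent. ∎

It follows that the feasible words are exactly the words of length $p$ and cost at most $\bar s$ that flag all of $K$, and that all their prefixes are admissible. In particular, $\mathbf b_0$ is the unique solution of Problem 1.

## 3 Graph Search-based Secure State Estimation

We restate the algorithm of Luo et al. in terms of words. Each of their nodes is identified with the word read along its path from the root. The node's *level* is then the length of the word, and its *value* is the last letter. The *children* of $v$ are $v0$ and $v1$.

As in the original, two words are *equivalent* if they have the same level and value. Lower cost gives higher *priority*, and among words of equal cost the longer has higher priority. Remaining ties are broken arbitrarily.

**Algorithm 1** (Luo et al. 2021)

```
 1  frontier ← {empty word};  explored ← ∅;  repo ← ∅
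 2  loop
 3      if frontier and repo are both empty: return failure
 4      if frontier is empty:                              (restart)
 5          move a word of highest priority from repo to frontier
 6          explored ← ∅
 7      remove a word v of highest priority from frontier  (select v)
 8      if |v| = p: return v
 9      add v to explored
10      for each admissible child u of v:                  (expand v)
11          if u is equivalent to a word in frontier or explored:
12              put u in repo                              (defer u)
13          else: put u in frontier
```

The problem statement and the node definition of Luo et al. use the weak inequality in (2). Their child-generation routine prints a strict one, which would reject every sensor when $\bar w=\epsilon=0$, so we use the weak one. No test in our counterexamples holds with equality, so they apply to both readings.

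**Example 3.** Take a double integrator with

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad T=2,\qquad p=9,\qquad \bar s=3.$$

Sensors 1 and 5 measure velocity, so $C_i=(0,1)$ and $\mathcal O_ix=(x_2,x_2)$. The other seven measure position, so $C_i=(1,0)$ and $\mathcal O_ix=(x_1,x_1+x_2)$. Any three sensors include a position sensor, so (A1) holds.

Let $x_0=0$, let no noise occur, take all $\bar w_i=1$, and fix any $\epsilon\ge0$. The attacker adds a constant $\alpha$ to the position sensors in $K=\{3,4\}$. Thus $s=2<\bar s$ and $\mathbf b_0=001100000$. Since $\Delta_s$ does not depend on $\alpha$, we may take $\alpha$ so large that (A3) holds and $\alpha/\sqrt2>\bar w+\sqrt\epsilon$.

Let $H=\{2,6,7,8,9\}$ be the set of attack-free position sensors. A set that avoids $K$ is fitted exactly by $x=(0,0)$, and a set that avoids $H$ is fitted exactly by $x=(\alpha,0)$. A set that meets both has residual at least $\sqrt{(\alpha-x_1)^2+x_1^2}\ge\alpha/\sqrt2$. Therefore *a set is inconsistent exactly when it meets both $K$ and $H$.* This rule determines the run in Table 1, in which no tie has to be broken.

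**Table 1.** The run of Algorithm 1 in Example 3. Each deferred word is followed, in parentheses, by the equivalent word that causes the deferral.

| iteration | selected | inadmissible children | put in *frontier* | put in *repo* |
|---|---|---|---|---|
| 1 | empty word | – | 0, 1 | – |
| 2 | 0 | – | 00, 01 | – |
| 3 | 00 | 000 | 001 | – |
| 4 | 001 | 0010 | 0011 | – |
| 5 | 01 | – | 010 | 011 (001) |
| 6 | 010 | – | 0100 | 0101 (0011) |
| 7 | 0100 | – | 01000, 01001 | – |
| 8 | 01000 | 010000 | 010001 | – |
| 9 | 1 | – | – | **10** (00), 11 (01) |
| 10 | 010001 | 0100010 | 0100011 | – |
| 11 | 01001 | 010010 | – | 010011 (010001) |
| 12 | 0011 | – | – | **00110** (01000), 00111 (01001) |
| 13 | 0100011 | both | – | – |
| 14 (restart) | 10 | 100 | 101 | – |
| 15 | 101 | 1010 | 1011 | – |
| 16–20 | 1011, 10110, …, 10110000 | each 1-child | each 0-child | – |
| 21 | **101100000** (returned) | | | |

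At iteration 14, the word 10 is the only word of cost 1 in *repo*, so the search restarts from it. The output is $101100000\ne\mathbf b_0$, which flags the attack-free sensor 1. This disproves the optimality theorem of Luo et al.

The argument in their Appendix B rests on the claim that the search along a suboptimal path cannot overtake the search along the true one. Here it does. The true prefix 00110 is deferred because of 01000, a word on a third branch. The restart erases the record of that branch, so nothing defers 10110.

## 4 Completeness, Optimality, and Complexity

### 4.1 Completeness and Optimality

Completeness needs no correction.

**Theorem 4.** *Under (A1)–(A3), Algorithm 1 returns a feasible word, which therefore flags every attacked sensor. This holds however the words in lines 5 and 7 are chosen.*

**Proof.** A word is generated only when its parent is expanded. By induction on length, no word is generated or selected twice, so the algorithm stops. All prefixes of $\mathbf b_0$ are admissible, so expanding one of them queues the next. Hence

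$$\text{every iteration starts with a prefix of }\mathbf b_0\text{ in }\textit{frontier}\text{ or }\textit{repo}. \tag{4}$$

So line 3 never returns failure, and line 8 returns an admissible word of length $p$. ∎

Once a feasible word is known, its trusted sensors give an exact test for every other sensor. This is the first correction.

**Theorem 5.** *Assume (A1)–(A3), and let $\mathbf b$ be the output of Algorithm 1. Unflag every sensor $i$ for which $\mathcal I(\mathbf b)\cup\{i\}$ is consistent. The result is $\mathbf b_0$.*

**Proof.** By Theorem 4, $\mathcal I(\mathbf b)$ is disjoint from $K$ and has at least $p-\bar s$ elements. By Proposition 2, $\mathcal I(\mathbf b)\cup\{i\}$ is then consistent if and only if $i\notin K$. So the sensors that stay flagged are exactly those in $K$. ∎

This completes the proof of optimality for the first correction. We next show how to make the search itself end at $\mathbf b_0$. The restarts cut a run into *rounds*, and the *root* of a round is the first word selected in it. The following lemma says that every error in the output is already present in the last root.

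**Lemma 6.** *Assume (A1)–(A3). Let $\mathbf b$ be the output of Algorithm 1, and let $r$ be the root of the last round. Then $r$ is a prefix of $\mathbf b$, and $\mathbf b$ agrees with $\mathbf b_0$ at every position beyond $|r|$. This holds however the word in line 5 is chosen.*

**Proof.** We look only at the last round. No word leaves *repo* after $r$, so $\mathbf b$ extends $r$, and none of its prefixes longer than $r$ is deferred. Within a round, the costs of the selected words never decrease, because a child costs at least as much as its parent. Moreover, an admissible child is deferred exactly when an equivalent admissible child was generated earlier in the round.

By Theorem 4, the only possible error is a flagged attack-free sensor. Suppose there is one at a position $l>|r|$, and write $\mathbf b=v1z$ with $|v|=l-1$. Then $v0z$ is also feasible, so its prefixes are admissible.

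No word $v'$ of length $l-1$ is expanded before $v$. Otherwise $c(v')\le c(v)$, so $v'1$ would be admissible and $v1$ would be deferred. Hence $v0$ and $v1$ both enter *frontier*, and the cheaper word $v0$ is selected first. If $z$ is empty, the algorithm returns $v0$ instead of $\mathbf b$. If $z$ begins with the letter $a$, then $v0a$ is generated before the equivalent word $v1a$, so this prefix of $\mathbf b$ is deferred. Either outcome is a contradiction. ∎

**Theorem 7.** *Assume (A1)–(A3). If line 5 takes the word of repo that comes first in dictionary order, with 0 before 1, then Algorithm 1 returns $\mathbf b_0$.*

**Proof.** Suppose that the output $\mathbf b$ first differs from $\mathbf b_0$ at position $l$. By Theorem 4, $\mathbf b$ has a 1 there and $\mathbf b_0$ has a 0. By Lemma 6, $l\le|r|$, so $r$ is nonempty and was taken from *repo*. By (4), *repo* then also held a prefix $u$ of $\mathbf b_0$. The prefixes of $\mathbf b_0$ shorter than $l$ are proper prefixes of $r$, so they had already been expanded. Hence $|u|\ge l$, and $u$ precedes $r$ in dictionary order. This contradicts the choice of $r$. ∎

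Finally, we determine the values of $s$ and $\bar s$ for which the original statement is true.

**Theorem 8.** *Consider Algorithm 1 with neither correction.*

*(a) Under (A1)–(A3), it returns $\mathbf b_0$ if $s\in\{0,1,\bar s\}$ or if no restart occurs. For every $s\ge1$, it flags at most $\min\{s-1,\ \bar s-s\}$ attack-free sensors.*

*(b) For all integers $2\le s<\bar s$ and every $\epsilon\ge0$, there is an instance satisfying (A1)–(A3) on which it flags an attack-free sensor.*

**Proof.** Part (a) comes from comparing the last root with the true prefix given by (4). Part (b) comes from padding Example 3. The full proof is in Appendix A. ∎

### 4.2 Complexity Analysis

The correction in Theorem 5 leaves every iteration of the search unchanged. It adds at most $\bar s$ tests of the form (2), each of which is one least-squares problem. By Lemma 6, only the sensors flagged by the last root need testing, so a run without restarts needs no extra test.

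The correction in Theorem 7 needs no final test, but it changes the order of the search, and we do not claim that it preserves the running time. None of our proofs uses the iteration bound of Luo et al.

## 5 Conclusion

Under sparse observability, a known bound on the number of attacks, and attacks above the noise threshold, the graph search of Luo et al. finds every attacked sensor. It can also flag attack-free ones, because a restart may choose a short word that already contains such an error over a longer, correct word of higher cost. Re-testing the flagged sensors removes these errors, and restarting in dictionary order prevents them. Either change gives exact identification under the original hypotheses.

## A Proof of Theorem 8

(a) Suppose that the output flags $f\ge1$ attack-free sensors. It is feasible, so $f\le\bar s-s$. By Lemma 6, the last root $r$ flags all $f$ of them. Thus $f\le c(r)$, and $r$ was chosen at a restart. By (4), *repo* then also held a prefix $u$ of $\mathbf b_0$.

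If $|r|\ge|u|$, then $r$ flags every sensor that $u$ flags and at least one more, so $u$ would have had higher priority. Hence $|r|<|u|$, and $r$ can have been chosen only if $c(r)<c(u)\le s$. Therefore $1\le f\le\min\{s-1,\bar s-s\}$, which is impossible for $s\in\{0,1,\bar s\}$.

(b) Keep the dynamics, the window, the initial state and the noise data of Example 3. Use the following sensors, in this order:

1. $s-2$ velocity sensors, each attacked with $e_i=(\alpha,-\alpha)$;
2. sensors 1–5 of Example 3, with the same attack;
3. $2\bar s-2$ attack-free position sensors.

There are $s$ attacked sensors and $2\bar s+1$ position sensors, so (A1) and (A2) hold. Choose $\alpha$ so large that (A3) holds and $\alpha/\sqrt2>\bar w+\sqrt\epsilon$.

Every vector $(x_2,x_2)$ is at distance at least $\sqrt2\,\alpha$ from $(\alpha,-\alpha)$, so no consistent set contains a sensor of the first group. The search therefore goes straight to the word $1^{s-2}$. Omit this common prefix from now on. The remaining sensors obey the consistency rule of Example 3, with $H$ again the set of attack-free position sensors. The remaining bound on the cost is $\bar s-s+2\ge3$.

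Iterations 1–12 of Table 1 reject no word for its cost, so they are unchanged. They leave only 0100011 in *frontier*. This word can be extended only by ones, and none of these extensions is deferred. By Theorem 4 none is returned, since each trusts an attacked sensor. The search thus restarts with the same *repo* as in Example 3, and selects 10, 101 and 1011.

From then on, each 0-child is admissible, has no earlier equivalent in the round, and is the cheapest word in *frontier*. With the prefix restored, the output is $1^{s-2}10110\cdots0$, whereas $\mathbf b_0=1^{s-2}00110\cdots0$. ∎

## References

Bailey, J. & Stuckey, P. J. (2005), Discovery of minimal unsatisfiable subsets of constraints using hitting set dualization, *in* 'Practical Aspects of Declarative Languages', pp. 174–186.

Fawzi, H., Tabuada, P. & Diggavi, S. (2014), 'Secure estimation and control for cyber-physical systems under adversarial attacks', *IEEE Transactions on Automatic Control* **59**(6), 1454–1467.

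Hart, P. E., Nilsson, N. J. & Raphael, B. (1968), 'A formal basis for the heuristic determination of minimum cost paths', *IEEE Transactions on Systems Science and Cybernetics* **4**(2), 100–107.

Luo, X., Pajic, M. & Zavlanos, M. M. (2021), 'An optimal graph-search method for secure state estimation', *Automatica* **123**, 109323. arXiv:1903.10620.

Mao, Y., Mitra, A., Sundaram, S. & Tabuada, P. (2021), 'On the computational complexity of the secure state-reconstruction problem', arXiv:2101.01827.

Marques-Silva, J., Heras, F., Janota, M., Previti, A. & Belov, A. (2013), On computing minimal correction subsets, *in* 'Proceedings of the 23rd International Joint Conference on Artificial Intelligence', pp. 615–621.

Shoukry, Y., Nuzzo, P., Puggelli, A., Sangiovanni-Vincentelli, A. L., Seshia, S. A. & Tabuada, P. (2017), 'Secure state estimation for cyber-physical systems under sensor attacks: A satisfiability modulo theory approach', *IEEE Transactions on Automatic Control* **62**(10), 4917–4932. arXiv:1412.4324.

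Shoukry, Y. & Tabuada, P. (2016), 'Event-triggered state observers for sparse sensor noise/attacks', *IEEE Transactions on Automatic Control* **61**(8), 2079–2091.
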